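\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ha}{{\hat\alpha}}
\newcommand{\hb}{{\hat\beta}}
\newcommand{\hg}{{\hat\gamma}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\du}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the rational approximation criterion for the stability of
incommensurate fractional differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear Caputo systems with a constant real coefficient matrix and
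arbitrary orders in $(0,1]$. A theorem of Diethelm, Hashemishahraki, Thai and Tuan says
that the fractional spectrum of such a system lies in the open left half plane exactly
when some $\epsilon$-rational approximation of the orders has this property with
stability radius at least $\epsilon$. In that case the same is true of every
$\epsilon$-rational approximation with small $\epsilon$. We prove this theorem, together
with an explicit construction of the approximations for invertible matrices, using only
elementary norm bounds, the mean value inequality and the Bolzano--Weierstrass theorem.
Under the same spectral condition, we also give short proofs of the accompanying decay
estimates for inhomogeneous systems and for small solutions of nonlinear systems.
\end{abstract}

\noindent{\bf Key words:} Caputo derivative, incommensurate system, fractional spectrum,
stability radius, Mittag-Leffler stability

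\medskip
\noindent{\bf Running title:} The rational approximation criterion

\section{Introduction}

This paper is about the passage from rational to arbitrary orders in the stability
theory of incommensurate Caputo systems. By a result of Deng, Li and L\"u \cite{Deng}, a
linear system of this kind is asymptotically stable if its fractional spectrum, the zero
set of its characteristic function, lies in the open left half plane. For rational orders
this is a question about the roots of a polynomial. Diethelm, Hashemishahraki, Thai and
Tuan \cite{DHTT} connected the general case to the rational one. Building on the
fractional pseudospectra of \cite{Sanca} and the stability radius of \cite{HP,VanLoan},
they defined $\epsilon$-rational approximations of the orders, constructed them
\cite[Proposition~4.2]{DHTT}, and used them to characterize the spectral condition
\cite[Theorem~4.6]{DHTT}. Their argument relies on a Ger\v sgorin theorem for Euclidean
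pseudospectra, an expansion of the characteristic function in principal minors, a series
of trigonometric estimates, and a formula for the stability radius as a minimum over the
imaginary axis.

The later paper \cite{DH} simplifies the numerical test for orders with rational ratios.
For general orders it takes the approximations from \cite{DHTT} and states a variant of
the criterion. (The appendix of \cite{DH}, which treats that variant, was not available
to us, so our comparisons refer to \cite{DHTT}.) The persistence of stability under
changes of the orders is also studied in \cite{MR,YH}. For planar systems, a priori bounds
for the roots are combined with compactness and Rouch\'e's theorem in \cite{BK}.

Our purpose is to prove the criterion of \cite{DHTT}, including the existence of the
approximations, without any of the four tools listed above. Two observations make this
possible. First, taking norms in the eigenvector equation already confines the spectrum
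of an invertible matrix to an explicit annulus. Second, the approximation condition at
the single point $z=\iu$ forces the approximating orders to be within $\epsilon$ of the
given ones. The classical compactness argument for the upper semicontinuity of spectra
then gives the stability of the approximation and the bound for its stability radius in
one step. The converse implication was already short in \cite{DHTT}, and we keep that
argument. Along the way we settle two points of detail: the statement needs an existence
clause when the matrix is singular, and the threshold for $\epsilon$ chosen in the
original proof does not serve for all approximations that the definition admits.

Section~\ref{s2} fixes the notation and gives the norm bounds, and Section~\ref{s3} proves
the criterion. These two sections are self-contained. Section~\ref{s4}, which is
independent of Section~\ref{s3}, derives the two results of \cite[Section~5]{DHTT} on the
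decay of solutions from a single kernel estimate. Section~\ref{s5} contains an example
concerning the threshold.

\section{Preliminaries}\label{s2}

We write $M_n(\R)$ and $M_n(\C)$ for the real and complex $n\times n$ matrices, and
$\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Let
$\C_-=\{z:\Re z<0\}$ and $\C_{\ge0}=\{z:\Re z\ge0\}$. Powers and logarithms are taken with
$\arg z\in(-\pi,\pi]$, and $0^t=0$ for $t>0$. The map $(z,t)\mapsto z^t$ is continuous on
$\C_{\ge0}\times(0,1]$; at $z=0$ this follows from $|z^t|=|z|^t$. For a multi-index
$\hg=(\gamma_1,\dots,\gamma_n)\in(0,1]^n$ we put
\[
  D_\hg(z)=\diag(z^{\gamma_1},\dots,z^{\gamma_n}).
\]
The orders of the system are always denoted by $\ha\in(0,1]^n$, and $\nu=\min_j\alpha_j$.

\begin{definition}[\cite{DHTT,Sanca}]
Let $A\in M_n(\C)$, $\hg\in(0,1]^n$ and $\epsilon>0$. The \emph{spectrum}, the
\emph{$\epsilon$-pseudospectrum} and the \emph{stability radius} of order $\hg$ of $A$ are
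\begin{align*}
  \sigma_\hg(A)&=\{z\in\C:\det(D_\hg(z)-A)=0\},\\
  \sigma_{\hg,\epsilon}(A)&=\Big\{z\in\C:\min_{\|v\|=1}\|(D_\hg(z)-A)v\|\le\epsilon\Big\},\\
  \delta_\hg(A)&=\inf\{\|E\|:E\in M_n(\C),\ \sigma_\hg(A+E)\cap\C_{\ge0}\ne\emptyset\}.
\end{align*}
\end{definition}

The minimum in the second line equals $\|(D_\hg(z)-A)^{-1}\|^{-1}$, read as $0$ for a
singular matrix. The last two objects are therefore those called
$\sigma^2_{\hg,\epsilon}(A)$ and $\delta^2_\hg(A)$ in \cite{DHTT}. Choosing $v$ in the kernel
of $D_\hg(z)-A-E$ shows that
\begin{equation}\label{incl}
  \sigma_\hg(A+E)\subset\sigma_{\hg,\epsilon}(A)\qquad\text{whenever }\|E\|\le\epsilon .
\end{equation}

\begin{lemma}\label{bounds}
Let $A\in M_n(\C)$, $\epsilon>0$, $0<a\le1$ and $\hg\in[a,1]^n$.
\begin{itemize}
\item[(i)] If $z\in\sigma_{\hg,\epsilon}(A)$, then $|z|\le(1+\|A\|+\epsilon)^{1/a}$.
\item[(ii)] If $z\in\sigma_\hg(A)$ and $\det A\ne0$, then $|z|\ge(1+\|A^{-1}\|)^{-1/a}$.
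\end{itemize}
\end{lemma}

\begin{proof}
In (i) we may assume $|z|\ge1$. A unit vector $v$ with $\|(D_\hg(z)-A)v\|\le\epsilon$ gives
$|z|^a\le\|D_\hg(z)v\|\le\|A\|+\epsilon$. In (ii) we may assume $|z|\le1$. A unit vector $v$
with $D_\hg(z)v=Av$ gives $1=\|A^{-1}D_\hg(z)v\|\le\|A^{-1}\|\,|z|^a$.
\end{proof}

\section{The $\hat\alpha$-order spectrum: Reduction to rational orders}\label{s3}

We first construct the approximations and then compare their spectra with
$\sigma_\ha(A)$.

\subsection{Construction of rational approximations}

\begin{definition}[{\cite[Definition~4.1]{DHTT}}]\label{approx}
Let $A\in M_n(\R)$, $\ha\in(0,1]^n$ and $\epsilon>0$. A multi-index $\hb\in\mathbb Q^n$ is an
\emph{$\epsilon$-rational approximation} of $\ha$ associated with $A$ if there are numbers
$0<\rho<1\le R$ such that
\begin{itemize}
\item[(a)] $0<\beta_j\le\alpha_j$ for all $j$;
\item[(b)] $\sigma_{\ha,\epsilon}(A)$ and $\sigma_{\hb,\epsilon}(A)$ lie in $\{z:|z|\le R\}$;
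\item[(c)] $\sigma_\ha(A)$ and $\sigma_\hb(A)$ lie in $\{z:|z|\ge\rho\}$;
\item[(d)] $\sup_{\rho\le|z|\le R}|z^{\alpha_j}-z^{\beta_j}|<\epsilon$ for all $j$.
\end{itemize}
\end{definition}

In \cite{DHTT} the radii are written as functions of $A$, $\ha$ and $\epsilon$. The radii
constructed next are of this kind, and the rest of the argument works for any admissible
radii.

\begin{proposition}\label{exist}
Let $A\in M_n(\R)$ be invertible, $\ha\in(0,1]^n$ and $\epsilon>0$. Put $a=\nu/2$ and
\[
  R=(1+\|A\|+\epsilon)^{1/a},\qquad \rho=(1+\|A^{-1}\|)^{-1/a},\qquad
  L=R\big(\pi+\ln(R/\rho)\big).
\]
Then every $\hb\in\mathbb Q^n$ with $0\le\alpha_j-\beta_j<\min\{a,\epsilon/L\}$ for all $j$ is
an $\epsilon$-rational approximation of $\ha$ associated with $A$. In particular, such
approximations exist.
\end{proposition}

\begin{proof}
Both $\ha$ and $\hb$ lie in $[a,1]^n$. Hence (a) holds, and Lemma~\ref{bounds} gives (b) and
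(c). For $\rho\le|z|\le R$ and $0<t\le1$ we have $|\partial_tz^t|=|z|^t\,|\log z|\le L$. The
supremum in (d) is therefore at most $L(\alpha_j-\beta_j)<\epsilon$.
\end{proof}

Thus the construction consists of computing $\|A\|$ and $\|A^{-1}\|$ and rounding the orders
down to the stated accuracy. It can take the place of \cite[Algorithm~1]{DHTT}, which
evaluates all principal minors of $A$.

\subsection{The equivalence theorem}

We now come to \cite[Theorem~4.6]{DHTT}. All approximations below are approximations of
$\ha$ associated with $A$.

\begin{theorem}\label{main}
Let $A\in M_n(\R)$ and $\ha\in(0,1]^n$. Each of the following statements implies the other
two.
\begin{itemize}
\item[(i)] $\sigma_\ha(A)\subset\C_-$.
\item[(ii)] There is $h_0>0$ such that, for each $\epsilon\in(0,h_0)$, $\epsilon$-rational
approximations exist and every such approximation $\hb$ satisfies
\begin{equation}\label{good}
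  \sigma_\hb(A)\subset\C_-\qquad\text{and}\qquad\delta_\hb(A)\ge\epsilon .
\end{equation}
\item[(iii)] For some $\epsilon>0$, some $\epsilon$-rational approximation $\hb$ satisfies
\eqref{good}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Since $0\notin\sigma_\ha(A)$, the matrix $A$ is invertible, so
approximations exist for every $\epsilon>0$ by Proposition~\ref{exist}. Suppose that no
$h_0$ works. Then there are $\epsilon_k\to0$ and $\epsilon_k$-rational approximations $\hb^k$
that violate \eqref{good}. If the first condition in \eqref{good} fails, the stability radius
is $0$. So $\delta_{\hb^k}(A)<\epsilon_k$ in either case, and there are $E_k\in M_n(\C)$ and
$z_k\in\C_{\ge0}$ with
\begin{equation}\label{seq}
  \|E_k\|<\epsilon_k,\qquad \det\big(D_{\hb^k}(z_k)-A-E_k\big)=0 .
\end{equation}
The annulus in (d) always contains $z=\iu$. As $\sin x\ge2x/\pi$ on $[0,\pi/2]$, every
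$\epsilon$-rational approximation $\hb$ satisfies
\begin{equation}\label{close}
  0\le\alpha_j-\beta_j\le2\sin\frac{\pi(\alpha_j-\beta_j)}4
  =|\iu^{\alpha_j}-\iu^{\beta_j}|<\epsilon .
\end{equation}
Hence $\hb^k\to\ha$, and $\hb^k\in[\nu/2,1]^n$ for large $k$. By \eqref{incl} and
Lemma~\ref{bounds}(i), the sequence $(z_k)$ is bounded, so a subsequence converges to some
$z\in\C_{\ge0}$. Passing to the limit in \eqref{seq} gives $\det(D_\ha(z)-A)=0$, which
contradicts (i).

(ii) $\Rightarrow$ (iii). Take $\epsilon=h_0/2$.

(iii) $\Rightarrow$ (i). Here we argue as in \cite{DHTT}. Let $z\in\sigma_\ha(A)$. By
\eqref{incl}, (b) and (c), we have $\rho\le|z|\le R$. By (d), the diagonal matrix
$E=D_\hb(z)-D_\ha(z)$ satisfies $\|E\|<\epsilon\le\delta_\hb(A)$, and so
$\sigma_\hb(A+E)\subset\C_-$. But $D_\hb(z)-(A+E)=D_\ha(z)-A$ is singular. Thus
$z\in\sigma_\hb(A+E)\subset\C_-$.
\end{proof}

\begin{remark}
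The existence of approximations is not part of statement (ii) in \cite{DHTT}. For invertible
$A$ it is automatic by Proposition~\ref{exist}, so the two formulations agree. For singular
$A$ we have $0\in\sigma_\ha(A)$, and (c) rules out all approximations. Then (i) and (iii) are
false, while (ii) would be vacuously true without the existence clause. The clause is
therefore needed for the theorem to hold for all $A$.
\end{remark}

\begin{remark}\label{threshold}
The theorem does not ask for a value of $h_0$, but one is easily obtained. Assume (i). The
limit argument above, with $\ha$ in place of $\hb^k$, shows that $\delta_\ha(A)>0$. Put
$a=\nu/2$, $R_1=(2+\|A\|)^{1/a}$ and $L_1=1/a+R_1(\pi+\ln R_1)$. Then we may take
\[
  h_0=\min\{a,\ \delta_\ha(A)/(1+L_1)\}.
\]
Indeed, if an $\epsilon$-rational approximation $\hb$ violates \eqref{good}, there are $E$
with $\|E\|<\epsilon$ and $z\in\sigma_\hb(A+E)\cap\C_{\ge0}$. This $z$ belongs to
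$\sigma_\ha(A+E+D_\ha(z)-D_\hb(z))$, whence
\begin{equation}\label{compare}
  \delta_\ha(A)<\epsilon+\|D_\ha(z)-D_\hb(z)\| .
\end{equation}
If $\epsilon<a$, then $\hb\in[a,1]^n$ by \eqref{close}, and $|z|\le R_1$ by Lemma~\ref{bounds}.
Since $|\partial_tz^t|\le L_1$ for $|z|\le R_1$ and $a\le t\le1$, \eqref{close} and
\eqref{compare} give $\delta_\ha(A)<(1+L_1)\epsilon$. Hence $\epsilon\ge h_0$ in all cases.

For approximations that satisfy the inequality in (d) on the whole disc $|z|\le R$,
\eqref{compare} gives the threshold $\delta_\ha(A)/2$ chosen in the proof in \cite{DHTT}. The
approximations constructed there have this additional property. Definition~\ref{approx} does
not require it, and without it that threshold can fail; see Example~\ref{ex}.
\end{remark}

\section{Asymptotic behaviour of solutions}\label{s4}

We turn to the consequences of the condition $\sigma_\ha(A)\subset\C_-$ stated in
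\cite[Theorems~5.3 and~5.5]{DHTT}. They are obtained there from a cofactor expansion and by
reference to the planar case \cite{DTT}. We follow the plan of \cite{DTT}, a contour
integral followed by a contraction in a weighted norm, but we estimate the inverse matrix
as a whole. The techniques are standard for sectorial Laplace transforms \cite{Lubich} and
for Volterra resolvents \cite[Chapter~2]{GLS}.

\subsection{Linear systems with a forcing term}

Let $A\in M_n(\R)$, let $g$ be continuous, and let ${}^CD^\ha_{0^+}$ act on the $j$-th
component as the Caputo derivative of order $\alpha_j$. As usual (see
\cite[Chapter~6]{Diethelm}), a solution of
\begin{equation}\label{lin}
  {}^CD^\ha_{0^+}x(t)=Ax(t)+g(t),\qquad x(0)=x^0\in\R^n,
\end{equation}
is a continuous function with $x=x^0+J*(Ax+g)$. Here
$J(t)=\diag\big(t^{\alpha_j-1}/\Gamma(\alpha_j)\big)$ and
$(J*w)(t)=\int_0^tJ(u)w(t-u)\du u$.

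\begin{lemma}\label{kernel}
Assume $\sigma_\ha(A)\subset\C_-$. There are an integrable function
$K:(0,\infty)\to M_n(\R)$ and a constant $C_0$ such that
\begin{equation}\label{tail}
  \int_t^\infty\|K(u)\|\du u\le C_0(1+t)^{-\nu}\qquad(t\ge0)
\end{equation}
and such that, on any interval $[0,T]$, problem \eqref{lin} has the unique solution
\begin{equation}\label{voc}
  x=\Phi x^0+K*g,\qquad\text{where }\ \Phi(t)=-\int_t^\infty K(u)A\du u .
\end{equation}
\end{lemma}

\begin{proof}
Write $D=D_\ha$. The part of $\sigma_\ha(A)$ in the closed sector $|\arg z|\le3\pi/4$ is
compact by Lemma~\ref{bounds}, and it does not meet $\C_{\ge0}$. So there is
$\theta\in(\pi/2,3\pi/4)$ for which $G(z)=(D(z)-A)^{-1}$ is continuous on
$\Sigma=\{0\}\cup\{z:|\arg z|\le\theta\}$ and holomorphic in its interior. For large $|z|$ we
have $\|G(z)\|\le(|z|^\nu-\|A\|)^{-1}$; in particular $G$ is bounded. Using
$G+A^{-1}=GDA^{-1}$ for $|z|\le1$, we obtain on $\Sigma\setminus\{0\}$
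\begin{equation}\label{G}
  \|G(z)\|\le C|z|^{-\nu/2},\qquad \|G(z)+A^{-1}\|\le C|z|^{\nu}.
\end{equation}
Orient $\partial\Sigma$ upwards and define, for $t>0$,
\[
  K(t)=\frac1{2\pi\iu}\int_{\partial\Sigma}e^{zt}G(z)\du z
      =\frac1{2\pi\iu}\int_{\partial\Sigma}e^{zt}\big(G(z)+A^{-1}\big)\du z .
\]
The integrals agree because $\int_{\partial\Sigma}e^{zt}\du z=0$. On $\partial\Sigma$ we have
$|e^{zt}|=e^{-t|z||\cos\theta|}$, so \eqref{G} gives
$\|K(t)\|\le C'\min\{t^{\nu/2-1},t^{-\nu-1}\}$. This proves \eqref{tail}.

For $s>0$, Fubini's theorem and Cauchy's formula, both justified by the first bound in
\eqref{G}, yield
\[
  \int_0^\infty e^{-st}K(t)\du t
  =\frac1{2\pi\iu}\int_{\partial\Sigma}\frac{G(z)}{s-z}\du z=G(s).
\]
Letting $s\downarrow0$ gives $\int_0^\infty K(u)\du u=-A^{-1}$, and thus
$\Phi(t)=I+\int_0^tK(u)A\du u$. The Laplace transform of $J$ is $D(s)^{-1}$, the matrix $G(s)$
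is real, and $G=D^{-1}+D^{-1}AG=D^{-1}+GAD^{-1}$. By uniqueness of Laplace transforms, $K$ is
real and
\[
  K=J+J*(AK)=J+(KA)*J\qquad\text{almost everywhere}.
\]
With $y=x-x^0$ and $h=Ax^0+g$, problem \eqref{lin} reads $y=J*(Ay+h)$, and \eqref{voc} reads
$y=K*h$. The first identity for $K$ shows that $K*h$ is a solution. The second shows that any
solution satisfies $K*(Ay+h)=y+K*(Ay)$, that is, $y=K*h$.
\end{proof}

For $0\le\mu\le\nu$ put $[g]_\mu=\sup_{t\ge0}(1+t)^\mu\|g(t)\|$. Splitting the convolution at
$u=t/2$ and using \eqref{tail}, we find
\[
  \|(K*g)(t)\|\le C_0\big((1+t/2)^{-\mu}+(1+t/2)^{-\nu}\big)[g]_\mu .
\]
With $M=C_0(4+\|A\|)$ it follows that
\begin{equation}\label{weighted}
  [\Phi x^0]_\mu\le M\|x^0\|,\qquad [K*g]_\mu\le M[g]_\mu .
\end{equation}

\begin{theorem}
Assume $\sigma_\ha(A)\subset\C_-$. Let $g:[0,\infty)\to\R^n$ be continuous, and let $x$ be the
solution of \eqref{lin} for an arbitrary $x^0\in\R^n$.
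\begin{itemize}
\item[(i)] If $g$ is bounded, so is $x$.
\item[(ii)] If $g(t)\to0$ as $t\to\infty$, then $x(t)\to0$.
\item[(iii)] If $\|g(t)\|=O(t^{-\eta})$ as $t\to\infty$ for some $\eta>0$, then
$\|x(t)\|=O(t^{-\min\{\nu,\eta\}})$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (iii) follow from \eqref{voc} and \eqref{weighted} with $\mu=0$ and
$\mu=\min\{\nu,\eta\}$, respectively. In (ii), $\Phi(t)\to0$ by \eqref{tail}, and
$(K*g)(t)\to0$ by dominated convergence.
\end{proof}

\subsection{Nonlinear systems}

Let $\Omega\subset\R^n$ be an open neighbourhood of $0$. Suppose that $f:\Omega\to\R^n$
satisfies $f(0)=0$ and that its Lipschitz constant on $B_r=\{x:\|x\|\le r\}$ tends to $0$ as
$r\to0$. We consider
\begin{equation}\label{nonlin}
  {}^CD^\ha_{0^+}x(t)=Ax(t)+f(x(t)),\qquad x(0)=x^0 .
\end{equation}

\begin{theorem}
Assume $\sigma_\ha(A)\subset\C_-$, and let $f$ be as above. For all sufficiently small
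$\|x^0\|$, problem \eqref{nonlin} has a unique solution on $[0,\infty)$, and
\[
  \|x(t)\|\le2M\|x^0\|(1+t)^{-\nu}\qquad(t\ge0).
\]
In particular, the zero solution is Mittag-Leffler stable with exponent $\nu$ in the sense of
\cite[Definition~5.4]{DHTT}.
\end{theorem}

\begin{proof}
Choose $r>0$ such that $B_r\subset\Omega$ and $f$ has Lipschitz constant at most $1/(2M)$ on
$B_r$. Let $\|x^0\|<r/(2M)$. By \eqref{weighted}, the map $x\mapsto\Phi x^0+K*(f\circ x)$ sends
the complete metric space of continuous functions with $[x]_\nu\le r$ into itself and is a
contraction with factor $1/2$. Its fixed point $x$ solves \eqref{nonlin} by
Lemma~\ref{kernel}. Moreover $[x]_\nu\le M\|x^0\|+[x]_\nu/2$, so $[x]_\nu\le2M\|x^0\|<r$.

Let $\tilde x$ be another solution, and suppose that it stays in $B_r$ on $[0,T]$. Then
\eqref{voc} and \eqref{tail} give
$\sup_{[0,T]}\|x-\tilde x\|\le\frac12\sup_{[0,T]}\|x-\tilde x\|$, so $\tilde x=x$ on $[0,T]$.
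Hence there is no first time at which $\|\tilde x\|=r$, and $\tilde x=x$ throughout.
\end{proof}

\section{An example}\label{s5}

The following example shows that $h_0=\delta_\ha(A)/2$ is not always admissible in
Theorem~\ref{main}(ii) when $\rho$ and $R$ are restricted only by Definition~\ref{approx}. The
reason is that the pseudospectrum may enter the disc $|z|<\rho$, where (d) is not assumed.

\begin{example}\label{ex}
For a small rational number $t>0$, let
\[
  A=\frac18\begin{pmatrix}2&-1\\1&2\end{pmatrix},\qquad
  \ha=(2t,2t),\qquad \hb=(2t,t),\qquad \epsilon=\frac1{32}.
\]
The matrix $A$ is normal with eigenvalues $(2\pm\iu)/8$, and $D_\ha(z)=z^{2t}I$. Hence
$\sigma_\ha(A)=\emptyset$ for small $t$. Also, $\delta_\ha(A)$ is at least the distance from
these eigenvalues to the sector $|\arg w|\le\pi t$. This distance tends to $1/8$ as $t\to0$, so
$\epsilon<\delta_\ha(A)/2$ for small $t$.

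With $w=4z^t$ we have
\[
  64\det(D_\hb(z)-A)=(w^2-4)(w-1)+1=(w+2)\big(w-\tfrac32\big)^2+\tfrac14(2-w).
\]
The middle expression is positive for $w\ge2$, and the last one for $0\le w<2$. So this cubic
has no root in $[0,\infty)$, and $\sigma_\hb(A)=\emptyset$ for small $t$. Now take $\rho=1/2$ and
$R=1$. Conditions (a) and (c) are clear, (b) holds because $\|A\|+\epsilon<1$, and (d) holds once
$t(\pi+\ln2)<\epsilon$. Thus $\hb$ is an $\epsilon$-rational approximation of $\ha$.

At $z=(3/8)^{1/t}>0$, however,
\[
  D_\hb(z)-A=\frac1{64}\begin{pmatrix}-7&8\\-8&8\end{pmatrix},
\]
and subtracting $E=\diag(1/64,0)$ makes this matrix singular. Therefore
$\delta_\hb(A)\le1/64<\epsilon$.
\end{example}

\section{Conclusions}

The rational approximation criterion of \cite{DHTT} follows from the norm bounds of
Lemma~\ref{bounds}, one mean value estimate and one passage to a convergent subsequence. The
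proof covers every approximation admitted by the definition, and for invertible matrices the
approximations are given explicitly. When the spectrum lies in the open left half plane, the
decay results for inhomogeneous and nonlinear systems follow from the tail bound \eqref{tail}.

As in \cite{DHTT}, the threshold in Remark~\ref{threshold} involves $\delta_\ha(A)$. We have not
addressed the separate problem, raised there, of finding practical lower bounds for this
quantity for general matrices.

\end{document}
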